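# A mode counting criterion for the existence of coercive max-plus bases for a class of operator differential Riccati equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The max-plus dual space fundamental solution of Dower and McEneaney is built from a bounded self-adjoint operator $M$ whose Riccati evolution exceeds $M$ by a coercive operator at all small positive times. Existence of such an operator is assumed in their construction. It is characterized here for two classes of systems with bounded input and cost operators. If the controllability Gramian is compact, then $M$ exists if and only if three conditions hold: the semigroup is quasi-contractive in an equivalent inner product, a Hautus test holds on the imaginary axis up to finite rank, and at each frequency the unobservable modes are no more numerous than the directions that the system amplifies. These conditions are sufficient without compactness. For skew-adjoint generators with compact resolvent and spectral gaps tending to infinity, the Hautus test is replaced by a rank count on eigenspaces. For the Schrödinger equation on the sphere, with smooth input and cost weights carried by caps of angular radii $r_1,r_2\in(0,\pi/2)$, the criterion reads $\sin r_1+\sin r_2>1$.

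**Key words.** Operator differential Riccati equations, max-plus methods, nonconvex Riccati inequality, Hautus test, similarity to contraction semigroups.

## 1. Introduction

This paper concerns operator differential Riccati equations

$$\dot P(t)=A'P(t)+P(t)A+P(t)\,\sigma\sigma'\,P(t)+C,\tag{1.1}$$

in which $A$ generates a $C_0$-semigroup on a Hilbert space, $\sigma$ is bounded, and $C$ is bounded and non-negative. Extending the matrix case [13], Dower and McEneaney [5] represent solutions of (1.1) through a semigroup of max-plus integral operators on a dual space. That space is defined by the basis functions $\frac12\langle x-z,M(x-z)\rangle$. The solution $P$ starting from $M$ must make $P(t)-M$ coercive for all small $t>0$ [5, Assumption 2.7], because every block of the kernel contains $(P(t)-M)^{-1}$. The question addressed here is: *for which triples $(A,\sigma,C)$ does such an $M$ exist?*

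The question is first reduced, for arbitrary triples, to a similarity property of $A$ together with solvability of

$$A'M+MA+M\sigma\sigma'M+C\ \ge\ \epsilon I\tag{1.2}$$

for some $\epsilon>0$. This is the reverse of the inequality in the Kalman–Yakubovich–Popov lemma, and its solution set need not be convex. The main result, Theorem 3.1, eliminates the unknown $M$ whenever the controllability Gramian is compact. It therefore covers all systems with finitely many inputs and all compact semigroups, with no stabilizability or detectability hypothesis. It shows that undamped modes that are both uncontrollable and unobservable are tolerated, provided that the rest of the system has gain greater than one in equally many directions at the same frequency. Theorem 4.1 settles a class of conservative systems whose Gramian need not be compact.

For matrices, nonconvex Riccati inequalities were studied by Barabanov [1] and Kissi [9]. The latter gives a criterion in terms of the Krein signs of the Hamiltonian matrix, working with a controllable pair and a matrix $A$ without imaginary eigenvalues. Related eigenvalue counts govern the matrix equations of Li and Sze [10]. The count used below is of the same kind, and no novelty is claimed for its finite dimensional case. The infinite dimensional frequency theorems [11, 12] treat convex inequalities. The contribution here is the nonconvex problem for unbounded $A$, where Hamiltonian canonical forms are unavailable and the count can cease to be necessary (Section 5.3). The reduction to (1.2) adapts the known link between exact observability and similarity to a contraction semigroup [7, 8, 14].

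Section 2 contains that reduction. The two criteria are proved in Sections 3 and 4, and applied to examples in Section 5. Concluding remarks appear in Section 6, and a classical frequency theorem is recalled in Appendix A.

## 2. Basis operators and a Riccati inequality

### 2.1. Riccati equation

Throughout, $X$ and $W$ are real separable Hilbert spaces, and $\Sigma(X)$ denotes the bounded self-adjoint operators on $X$. The operator $A$ generates a $C_0$-semigroup $e^{At}$ on $X$, $\sigma\in\mathcal L(W;X)$, and $C\in\Sigma(X)$ is non-negative. Bounded invertibility of $A$, assumed in [5], is not needed. Write

$$S\doteq\sigma\sigma',\qquad E\doteq C^{1/2},\qquad A_\omega\doteq A-i\omega I\quad(\omega\in\mathbb R).$$

Wherever a frequency $\omega$ appears, spaces and operators are complexified, and a prime denotes the Hermitian adjoint. Inequalities between real quadratic forms extend to the complexification by taking real and imaginary parts.

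Two facts are taken from [5, Theorem 2.4 and the proof of Theorem 3.2], neither of which uses coercivity. First, for each $M\in\Sigma(X)$, (1.1) has a unique strongly continuous mild solution $P$ with $P(0)=M$ on some interval $[0,\tau]$. Second, if $t\le\tau$, $w\in L_2([0,t];W)$, and $\xi$ is the mild solution of $\dot\xi=A\xi+\sigma w$, $\xi(0)=x$, then

$$\langle P(t)x,x\rangle=\langle M\xi(t),\xi(t)\rangle+\int_0^t\|E\xi(s)\|^2-\|w(s)\|^2+\|w(s)-\sigma'P(t-s)\xi(s)\|^2\,ds.\tag{2.1}$$

**Definition 2.1.** An operator $M\in\Sigma(X)$ is a *basis operator* if the solution of (1.1) with $P(0)=M$ is such that $P(t)-M$ is coercive for all $t$ in some interval $(0,\tau_0]$.

Thus [5, Assumption 2.7] states that a basis operator exists. For $M\in\Sigma(X)$ and $x\in\operatorname{dom}(A)$, define

$$\Gamma_M(x)\doteq2\operatorname{Re}\langle Mx,Ax\rangle+\|\sigma'Mx\|^2+\|Ex\|^2.$$

This expression is unchanged if $A$ is replaced by $A_\omega$. For $Y\in\Sigma(X)$,

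$$\Gamma_{M+Y}(x)=\Gamma_M(x)+2\operatorname{Re}\langle Yx,(A+SM)x\rangle+\|\sigma'Yx\|^2.\tag{2.2}$$

The operator $M$ is a *strict subsolution* if $\Gamma_M(x)\ge\epsilon\|x\|^2$ on $\operatorname{dom}(A)$ for some $\epsilon>0$. This is the meaning of (1.2).

Given $M$, let $U(t)\doteq e^{(A+SM)t}$ and

$$G(t)\doteq U(t)'MU(t)-M+\int_0^tU(s)'(C-MSM)U(s)\,ds.\tag{2.3}$$

Differentiation along trajectories, and the semigroup property, give

$$\langle G(t)x,x\rangle=\int_0^t\Gamma_M(U(s)x)\,ds\quad(x\in\operatorname{dom}(A)),\qquad G(t+s)=G(s)+U(s)'G(t)U(s).\tag{2.4}$$

In particular, $G$ is non-negative and nondecreasing whenever $\Gamma_M\ge0$.

**Lemma 2.2.** *If $M$ is a basis operator, then $\Gamma_M\ge0$ and $G(t)$ is coercive for every $t>0$.*

*Proof.* Let $D(t)\doteq P(t)-M$. Choosing $w=\sigma'M\xi$ in (2.1) gives

$$\langle D(t)x,x\rangle=\langle G(t)x,x\rangle+\int_0^t\|\sigma'D(t-s)U(s)x\|^2\,ds.\tag{2.5}$$

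As $t\downarrow0$, $D(t)$ is bounded and tends strongly to zero, so the integral is $o(t)$ for fixed $x$. Division by $t$ shows that $\Gamma_M\ge0$.

Since $D\ge0$ on $[0,\tau_0]$, there is a constant $k$ with $\|\sigma'D(r)y\|^2\le k\langle D(r)y,y\rangle$ on that interval. Fix $t\le\tau_0$ and $x\in X$, and set $f(r)\doteq\langle D(r)U(t-r)x,U(t-r)x\rangle$ for $r\in[0,t]$. By (2.4) and (2.5),

$$f(r)\le\langle G(t)x,x\rangle+k\int_0^rf(s)\,ds.$$

Gronwall's inequality at $r=t$ yields $D(t)\le e^{kt}G(t)$. Hence $G(t)$ is coercive for small $t>0$, and for all $t>0$ by monotonicity. ∎

### 2.2. Reduction to an inequality

The following condition says that $e^{At}$ is quasi-contractive in an equivalent inner product. It is preserved, with the same $N$, under bounded perturbations of $A$.

**(C1)** *There exist a coercive $N\in\Sigma(X)$ and $a\in\mathbb R$ such that $2\langle Nx,Ax\rangle\le a\langle Nx,x\rangle$ for all $x\in\operatorname{dom}(A)$.*

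**Theorem 2.3.** *The following are equivalent.*

1. *A basis operator exists.*
2. *Condition (C1) holds and a strict subsolution exists.*
3. *There is an injective $M\in\Sigma(X)$ and a $c>0$ such that the solution starting from $M$ satisfies $P(t)-M\ge ct\,I$ for all small $t\ge0$.*

*Proof.* (1)⇒(2). Let $M$ be a basis operator. As $\|G(t)\|$ grows at most exponentially, $N\doteq\lambda\int_0^\infty e^{-\lambda t}G(t)\,dt$ is bounded for large $\lambda>0$. It is coercive by Lemma 2.2. By (2.4),

$$U(s)'NU(s)=\lambda e^{\lambda s}\int_s^\infty e^{-\lambda t}G(t)\,dt-G(s).$$

Differentiating the corresponding quadratic forms at $s=0$ gives

$$2\langle Nx,(A+SM)x\rangle=\lambda\langle Nx,x\rangle-\Gamma_M(x),\qquad x\in\operatorname{dom}(A).$$

Since $\Gamma_M\ge0$, (C1) holds for $A+SM$, and hence for $A$. By (2.2), $\Gamma_{M+N}(x)\ge\lambda\langle Nx,x\rangle$, so $M+N$ is a strict subsolution.

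(2)⇒(3). Let $\Gamma_M\ge\epsilon\|\cdot\|^2$. Choose a coercive $N\le I$ and $a>0$ such that (C1) holds for $A+SM$. Choose $\theta\in(0,\epsilon/(2a))$ such that $\widehat M\doteq M-\theta N$ is injective. This is possible because $N^{-1/2}MN^{-1/2}$ has at most countably many eigenvalues.

Let $\widehat P$ be the solution starting from $\widehat M$, and put $n(s)\doteq\langle NU(s)x,U(s)x\rangle$. Then $e^{-as}n(s)$ is nonincreasing, so (2.4) gives $\langle G(t)x,x\rangle\ge\epsilon te^{-at}n(t)$. Apply (2.1) to $\widehat P$ with $w=\sigma'M\xi$. For small $t\le\theta/\epsilon$,

$$\begin{aligned}\langle(\widehat P(t)-\widehat M)x,x\rangle&\ge\langle G(t)x,x\rangle+\theta\,(n(0)-n(t))\\&\ge\theta n(0)-(\theta-\epsilon te^{-at})\,n(t)\ \ge\ [\epsilon t-\theta(e^{at}-1)]\,n(0).\end{aligned}$$

The last bracket is at least $\epsilon t/2$ for small $t$.

The implication (3)⇒(1) is immediate. ∎

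**Remark 2.4.** Chernoff [3] constructed a semigroup that violates (C1). For its generator, no choice of $\sigma$ and $C$ admits a basis operator.

The construction of [5] propagates those initial conditions $\widetilde M$ for which $\widetilde M-M$ is coercive. For stabilizable systems satisfying (C1), every initial condition can be accommodated.

**Corollary 2.5.** *Suppose that $A+\sigma K$ generates an exponentially stable semigroup for some bounded $K$. Then a basis operator exists if and only if (C1) holds. In that case, each $\widetilde M\in\Sigma(X)$ admits a basis operator $M$ with $\widetilde M-M$ coercive.*

*Proof.* Necessity follows from Theorem 2.3. Conversely, add a large multiple of $\int_0^\infty e^{(A+\sigma K)'t}e^{(A+\sigma K)t}dt$ to the operator in (C1). This gives a coercive $N$ with $2\langle Nx,(A+\sigma K)x\rangle\le-\|x\|^2$. Completion of squares yields $\Gamma_{-kN}(x)\ge(k-\|K\|^2)\|x\|^2$. For every large $k$, the proof of (2)⇒(3) then provides a basis operator below $-kN$. ∎

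## 3. Mode counting criterion

### 3.1. Unobservable modes and amplified directions

For $\omega\in\mathbb R$, consider the closed operator $T_\omega$ and its adjoint,

$$T_\omega x\doteq(A_\omega x,Ex),\qquad T_\omega'(p,v)=A_\omega'p+Ev,$$

with domains $\operatorname{dom}(A)$ and $\operatorname{dom}(A')\times X$. Let $d(\omega)\doteq\dim\ker T_\omega$ be the number of unobservable modes at frequency $\omega$. Let $\nu(\omega)$ be the supremum of the dimensions of those finite dimensional subspaces of $\ker T_\omega'$ on which

$$g(p,v)\doteq\|\sigma'p\|^2-\|v\|^2$$

is positive definite.

If $A_\omega$ is boundedly invertible, then $p=-(A_\omega')^{-1}Ev$ on $\ker T_\omega'$. In that case $\nu(\omega)$ counts the directions in which the transfer function $EA_\omega^{-1}\sigma$ has gain greater than one. The definition extends this count to frequencies in the spectrum. The two remaining conditions are as follows.

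**(C2)** *There exist $m\in\mathbb N$, $F\in\mathcal L(X;\mathbb R^m)$ and $\epsilon>0$ such that, for all $\omega\in\mathbb R$ and $x\in\operatorname{dom}(A)$,*

$$\|A_\omega x\|^2+\|Ex\|^2+\|Fx\|^2\ge\epsilon\|x\|^2.$$

**(C3)** *$d(\omega)\le\nu(\omega)$ for all $\omega\in\mathbb R$.*

By approximation, any compact operator may serve as $F$ in (C2). Under (C2), condition (C3) restricts only finitely many frequencies (Lemma 3.6).

**Theorem 3.1.** *If (C1), (C2) and (C3) hold, then a basis operator exists. If the controllability Gramian*

$$\Psi\doteq\int_0^1e^{At}\sigma\sigma'e^{A't}\,dt$$

*is compact, then these three conditions are also necessary.*

**Remark 3.2.** The Gramian is compact if $\sigma$ is compact, or if $e^{At}$ is compact for all $t>0$. In the latter case (C2) is automatic, because $x=e^{-i\omega}e^{A}x-\int_0^1e^{A_\omega s}A_\omega x\,ds$.

By contrast, a skew-adjoint $A$ on an infinite dimensional space admits an orthonormal sequence $x_n$ and frequencies $\omega_n$ with $A_{\omega_n}x_n\to0$. If $\sigma$ and $C$ are compact, such a system violates (C2) and has no basis operator.

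### 3.2. Necessity

The first lemma shows that a non-negative form $\Gamma_M$ forces $M$ to respect frequency localization.

**Lemma 3.3.** *If $\Gamma_M\ge0$, then there is a constant $c$ such that, for all $\omega\in\mathbb R$, $t\in[0,1]$ and $x\in\operatorname{dom}(A)$,*

$$\|e^{i\omega t}e^{A't}Mx-Mx\|\le c\sqrt t\,(\|x\|+\|A_\omega x\|).$$

*Proof.* Assume $\|x\|+\|A_\omega x\|=1$. Uniformly in $x$ and $\omega$,

$$e^{-i\omega t}U(t)x-x=\int_0^te^{-i\omega s}U(s)(A_\omega+SM)x\,ds=O(t).$$

Also $\|U(t)-e^{At}\|=O(t)$. Hence (2.3) gives

$$\langle G(t)x,x\rangle=O(t),\qquad G(t)x=e^{i\omega t}e^{A't}Mx-Mx+O(t).$$

As $G(t)\ge0$, it follows that $\|G(t)x\|^2\le\|G(t)\|\,\langle G(t)x,x\rangle=O(t)$. ∎

**Lemma 3.4.** *If $\Psi$ is compact and a strict subsolution exists, then (C2) holds.*

*Proof.* Let $\Gamma_M\ge\epsilon\|\cdot\|^2$, so that

$$\epsilon\|x\|^2\le2\|M\|\,\|x\|\,\|A_\omega x\|+\|Ex\|^2+\|\sigma'Mx\|^2.$$

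Apply Lemma 3.3 and average over $t\in[0,h]$, where $h\le1$. This gives

$$\|\sigma'Mx\|^2\le\frac2h\|\Psi^{1/2}Mx\|^2+c_1h\,(\|x\|^2+\|A_\omega x\|^2),$$

with $c_1$ independent of $h$, $\omega$ and $x$. Choose $h$ with $c_1h\le\epsilon/4$. Young's inequality then yields (C2) with the compact operator $\Psi^{1/2}M$ in place of $F$. ∎

**Lemma 3.5.** *If $(\lambda I-A)^{-1}\sigma$ is compact for some $\lambda$ in the resolvent set, and a strict subsolution exists, then (C3) holds.*

*Proof.* Let $\Gamma_M\ge\epsilon\|\cdot\|^2$, fix $\omega$, and set $K\doteq\sigma'M$ and $B\doteq A_\omega+\sigma K$. Then

$$\epsilon\|y\|^2+\|Ky\|^2\le2\operatorname{Re}\langle My,By\rangle+\|Ey\|^2,\qquad y\in\operatorname{dom}(A).\tag{3.1}$$

Take $\lambda>0$ large and let $J\doteq(\lambda I-B)^{-1}$. As $J=(I+J\sigma K)(\lambda I-A_\omega)^{-1}$, the hypothesis and the resolvent identity show that $J\sigma$ is compact.

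For $x\in\operatorname{dom}(A)$, apply (3.1) to $y=\lambda Jx=x+JBx$, for which $By=\lambda JBx$. For some constant $c$,

$$\epsilon\|x\|^2+\|Kx\|^2\le\|Ex\|^2+c\,\|JBx\|\,(\|x\|+\|JBx\|).$$

By Young's inequality, there is a $\rho>0$ such that

$$\tfrac\epsilon2\|x\|^2+\|Kx\|^2\le\|\rho JBx\|^2+\|Ex\|^2.$$

Therefore $(\rho JBx,Ex)\mapsto Kx$ is a well-defined linear map of norm at most $\kappa\doteq\|K\|/(\|K\|^2+\epsilon/2)^{1/2}<1$. Extending it to $X\times X$ gives bounded operators $\Theta$ and $\Delta$ with $\|\Delta\|\le\kappa$ and

$$Kx=\Theta JBx+\Delta Ex,\qquad x\in\operatorname{dom}(A).\tag{3.2}$$

If $x\in\ker T_\omega$, then $\|Kx\|^2=\Gamma_M(x)\ge\epsilon\|x\|^2$, and (3.2) reads $Kx=\Theta J\sigma Kx$. Thus $K$ embeds $\ker T_\omega$ in $\ker(I-\Theta J\sigma)$. By the Fredholm alternative,

$$\dim\ker(I-\sigma'J'\Theta')\ge d(\omega).$$

For $w$ in this last kernel, put $p\doteq J'\Theta'w$ and $v\doteq\Delta'w$. Then $\sigma'p=w$. Pairing (3.2) with $w$ gives

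$$\langle Kx,w\rangle=\langle A_\omega x,p\rangle+\langle Kx,w\rangle+\langle Ex,v\rangle,$$

so $(p,v)\in\ker T_\omega'$. Finally, $g(p,v)\ge(1-\kappa^2)\|w\|^2$. Hence $\nu(\omega)\ge d(\omega)$. ∎

### 3.3. Sufficiency

The construction has two stages. A finite rank operator $M_0$ is found for which $\Gamma_{M_0}$ is non-negative and detects every unobservable imaginary mode. A linear inequality then supplies the remaining correction.

Let $\Omega\doteq\{\omega\in\mathbb R\mid d(\omega)>0\}$. Let $V_\omega$ be the space of all $x$ such that, for some $l\ge1$,

$$x\in\operatorname{dom}(A^l),\qquad A_\omega^lx=0,\qquad EA_\omega^jx=0\quad(0\le j<l).$$

**Lemma 3.6.** *Suppose that (C2) holds.*

1. *If $\|x_n\|=1$ and $T_{\omega_n}x_n\to0$, then along a subsequence $\omega_n\to\omega\in\Omega$ and $x_n\to x\in\ker T_\omega$.*
2. *Every $T_\omega$ has closed range.*
3. *The set $\Omega$ is finite, and every $V_\omega$ is finite dimensional.*

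*Proof.* After decreasing $\epsilon$, it may be assumed that the components of $F$ are inner products with vectors $f\in\operatorname{dom}(A')$. Since $i\omega\langle x,f\rangle=\langle x,A'f\rangle-\langle A_\omega x,f\rangle$, there is a constant $c$ with

$$|\omega|\,\|Fx\|\le c\,(\|x\|+\|A_\omega x\|).\tag{3.3}$$

(1) By (C2), $\liminf\|Fx_n\|>0$, so (3.3) bounds $\omega_n$. Pass to a subsequence along which $\omega_n\to\omega$ and $Fx_n$ converges. Then $T_\omega x_n\to0$, and (C2) applied to $x_n-x_k$ shows that $x_n$ is Cauchy. Its limit lies in $\ker T_\omega$ because $T_\omega$ is closed.

(2) By (1), $T_\omega$ is bounded below on $\operatorname{dom}(A)\cap(\ker T_\omega)^\perp$.

(3) By (1), $\Omega$ is bounded, and by (C2), $d(\omega)\le m$. Equip $\operatorname{dom}(A)$ with its graph inner product, and let $\dagger$ denote adjoints with respect to it. The operator $H(\omega)\doteq T_\omega^\dagger T_\omega+F^\dagger F$ is a quadratic polynomial in $\omega$ and is coercive for each $\omega$. Thus

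$$\Phi(\omega)\doteq I-FH(\omega)^{-1}F^\dagger$$

is a real-analytic Hermitian matrix function. Its eigenvalues are at most one, and the least of them is

$$1-\|FH(\omega)^{-1/2}\|^2=\inf_{x\ne0}\frac{\|T_\omega x\|^2}{\|T_\omega x\|^2+\|Fx\|^2}.$$

By (2), this vanishes precisely on $\Omega$. Hence $\Omega$ is the zero set of the analytic function $\det\Phi$. Being bounded, it is finite, and each zero has finite order. Since the least eigenvalue dominates the determinant,

$$\|T_\omega x\|^2\ge\epsilon\det\Phi(\omega)\,\|x\|^2.\tag{3.4}$$

Let $x\in V_\omega$ satisfy $A_\omega^lx=0\ne A_\omega^{l-1}x$, and put $y_s\doteq\sum_{j=0}^{l-1}(is)^{l-1-j}A_\omega^jx$. Then $T_{\omega+s}y_s=(-(is)^lx,0)$, while $y_s\to A_\omega^{l-1}x$ as $s\to0$. By (3.4), $\det\Phi(\omega+s)=O(s^{2l})$, which bounds $l$. So $A_\omega|_{V_\omega}$ is nilpotent with finite dimensional kernel, and $\dim V_\omega<\infty$. ∎

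The next lemma is where the count (C3) is used. It assigns an amplified direction to each unobservable mode and extends the assignment along Jordan chains.

**Lemma 3.7.** *Suppose that (C2) and (C3) hold, and let $\omega\in\Omega$. Let $L\doteq A_\omega|_{V_\omega}$, and let $\pi$ be the orthogonal projection onto $V_\omega$. There exist linear maps $\Pi_\omega:V_\omega\to\operatorname{dom}(A')$ and $\Upsilon_\omega:V_\omega\to X$ such that*

$$\pi\Pi_\omega=I,\qquad A_\omega'\Pi_\omega+E\Upsilon_\omega=\Pi_\omega L',\tag{3.5}$$

*and $g(\Pi_\omega u,\Upsilon_\omega u)>0$ for every nonzero $u\in\ker L'$. If $\omega=0$, the maps can be taken real.*

*Proof.* Since $T_\omega x=(Lx,0)$ on $V_\omega$,

$$\pi T_\omega'(p,v)=L'\pi p.\tag{3.6}$$

Thus $\varrho(p,v)\doteq\pi p$ maps $\ker T_\omega'$ into $\ker L'$. This map is onto. Indeed, suppose that $y\in\ker L'$ is orthogonal to its range. Then $(y,0)\in(\ker T_\omega')^\perp=\operatorname{ran}T_\omega$, so $y=A_\omega x$ for some $x$ with $Ex=0$. As $y\in V_\omega$, also $x\in V_\omega$. Hence $y\in\operatorname{ran}L\cap\ker L'=\{0\}$.

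Let $z_1:\ker L'\to\ker T_\omega'$ be a linear right inverse of $\varrho$. Since $\dim\ker L'=\dim\ker L=d(\omega)$, condition (C3) provides a linear map $z_0:\ker L'\to\ker T_\omega'$ with $g\circ z_0$ positive definite. For small $\eta>0$, the form $g\circ(z_0+\eta z_1)$ is positive definite and $\varrho z_0+\eta I$ is invertible. On $\ker L'$, define

$$(\Pi_\omega,\Upsilon_\omega)\doteq(z_0+\eta z_1)(\varrho z_0+\eta I)^{-1}.$$

All the required properties then hold on $\ker L'$.

Choose a Jordan basis of $L'$, and consider one of its chains $u_1,\dots,u_l$, with $L'u_1=0$ and $L'u_{k+1}=u_k$. Suppose that $p_k\doteq\Pi_\omega u_k$ has been defined with $\pi p_k=u_k$, where $k<l$. For $x\in\ker T_\omega=\ker L$,

$$\langle p_k,x\rangle=\langle L'u_{k+1},x\rangle=0.$$

By the closed range theorem, $p_k=T_\omega'(p,v)$ for some $(p,v)$. By (3.6), $u_{k+1}-\pi p\in\ker L'$. Define

$$(\Pi_\omega u_{k+1},\Upsilon_\omega u_{k+1})\doteq(p,v)+z_1(u_{k+1}-\pi p).$$

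Then (3.5) holds at $u_{k+1}$, which completes the induction.

For $\omega=0$ all the data are real. A real symmetric form and its complexification have the same positive index, so every choice above can be made over $\mathbb R$. ∎

**Theorem 3.8.** *If (C2) and (C3) hold, then a strict subsolution exists.*

*Proof.* If $\Omega$ is empty, take $M_0=0$ and $\Pi=0$ and proceed to Step 3.

*Step 1: a finite dimensional inequality.* Choose the maps of Lemma 3.7 to be mutually conjugate at $\pm\omega$, and real at zero. Let $V$ be the external orthogonal sum of the spaces $V_\omega$, $\omega\in\Omega$. Let $\Lambda$ act on each summand as $A$. Let $\Pi,\Upsilon:V\to X$ act on $V_\omega$ as $\Pi_\omega,\Upsilon_\omega$. These three maps are real with respect to the conjugation $(u_\omega)\mapsto(\overline{u_{-\omega}})$ of $V$. By (3.5),

$$A'\Pi+E\Upsilon=\Pi\Lambda'.\tag{3.7}$$

Put $Q\doteq\Pi'S\Pi-\Upsilon'\Upsilon$. By Lemma 3.7, $\langle Qy,y\rangle>0$ for every eigenvector $y$ of $\Lambda'$.

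It follows that $(\Lambda',Q)$ satisfies the hypothesis of Lemma A.1. Otherwise there would be unit vectors $y_n$ and frequencies $\omega_n$ with

$$n\|(\Lambda'-i\omega_n)y_n\|^2+\langle Qy_n,y_n\rangle<2/n.$$

The $\omega_n$ would be bounded, and a limit point of $y_n$ would be an eigenvector with $\langle Qy,y\rangle\le0$. Lemma A.1 therefore gives a real self-adjoint $Z$ on $V$ and a $c>0$ with

$$2\operatorname{Re}\langle Zy,\Lambda'y\rangle+\langle Qy,y\rangle\ge c\|y\|^2.\tag{3.8}$$

As $V$ is finite dimensional, a small perturbation makes $Z$ invertible, at the cost of decreasing $c$.

*Step 2: a finite rank subsolution.* Define $M_0\doteq\Pi Z^{-1}\Pi'\in\Sigma(X)$. (Updates of this form are familiar from low rank Riccati solvers; see, for example, [2].) For $x\in\operatorname{dom}(A)$, let $y\doteq Z^{-1}\Pi'x$, so that $M_0x=\Pi y$. By (3.7),

$$\Gamma_{M_0}(x)=\|Ex-\Upsilon y\|^2+2\operatorname{Re}\langle Zy,\Lambda'y\rangle+\langle Qy,y\rangle.$$

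Together with (3.8), this shows that, for some $c_0>0$,

$$\Gamma_{M_0}(x)\ge\langle C_0x,x\rangle,\qquad C_0\doteq c_0\,(C+\Pi\Pi').\tag{3.9}$$

*Step 3: a linear correction.* If $0\ne x\in\ker T_\omega$, then $\langle\Pi_\omega x,x\rangle=\|x\|^2$ by (3.5), so $\Pi'x\ne0$. Lemma 3.6(1) now implies that $\|T_\omega x\|^2+\|\Pi'x\|^2$ is bounded away from zero on unit vectors, uniformly in $\omega$.

Since $\|SM_0x\|$ is bounded by a multiple of $\|\Pi'x\|$, the pair $(A+SM_0,C_0)$ satisfies the hypothesis of Lemma A.1. Hence there exist $Y\in\Sigma(X)$ and $\epsilon_0>0$ with

$$2\langle Yx,(A+SM_0)x\rangle+\langle C_0x,x\rangle\ge\epsilon_0\|x\|^2.$$

By (2.2) and (3.9), $\Gamma_{M_0+Y}(x)\ge\epsilon_0\|x\|^2$. ∎

*Proof of Theorem 3.1.* Sufficiency follows from Theorems 3.8 and 2.3. Conversely, suppose that $\Psi$ is compact and a basis operator exists. Theorem 2.3 gives (C1) and a strict subsolution, and Lemma 3.4 gives (C2).

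The map $\mathcal Bw\doteq\int_0^1e^{At}\sigma w(t)\,dt$ on $L_2([0,1];W)$ satisfies $\mathcal B\mathcal B'=\Psi$, so it is compact. For large $\lambda$ and $w\in W$,

$$(\lambda I-A)^{-1}\sigma w=(I-e^{-\lambda}e^A)^{-1}\mathcal B(e^{-\lambda\,\cdot}w).$$

Thus Lemma 3.5 applies and gives (C3). ∎

## 4. Conservative systems

If the Gramian is not compact, the input can compensate for infinitely many poorly observed modes. The count then has to be made uniformly at high frequency.

Suppose that $X$ is infinite dimensional and that $A$ is skew-adjoint with compact resolvent. List its distinct eigenvalues in the upper half plane as $i\omega_j$, with $\omega_j$ increasing. Let $\pi_j$ be the orthogonal projection onto $X_j\doteq\ker A_{\omega_j}$, and set

$$C_j\doteq\pi_jC|_{X_j},\qquad S_j\doteq\pi_jS|_{X_j}.$$

Write $\operatorname{rk}_\epsilon$ for the number of eigenvalues, with multiplicity, that are at least $\epsilon$.

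**(C4)** *There exist $\epsilon>0$ and $j_0$ such that $\operatorname{rk}_\epsilon C_j+\operatorname{rk}_\epsilon S_j\ge\dim X_j$ for all $j\ge j_0$.*

**Theorem 4.1.** *Suppose that $A$ is skew-adjoint with compact resolvent and that $\omega_{j+1}-\omega_j\to\infty$. Then a basis operator exists if and only if (C3) and (C4) hold.*

*Proof.* Condition (C1) holds with $N=I$. By Theorem 2.3, it suffices to consider strict subsolutions.

*Necessity.* Let $\Gamma_M\ge\mu\|\cdot\|^2$ with $\mu>0$. Lemma 3.5 gives (C3).

Let $\gamma_j\to\infty$ be the distance from $i\omega_j$ to the rest of the spectrum, and put $h_j\doteq4/\gamma_j$. The average of $e^{i\omega_jt}e^{A't}$ over $[0,h_j]$ commutes with $\pi_j$ and has norm at most $1/2$ on $X_j^\perp$. For large $j$ and unit $x\in X_j$, Lemma 3.3 therefore gives

$$\|(I-\pi_j)Mx\|\le2c\sqrt{h_j}.$$

Also $\Gamma_M(x)=\|Ex\|^2+\|\sigma'Mx\|^2$ on $X_j$. Hence, for all large $j$ and all unit $x\in X_j$,

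$$\langle C_jx,x\rangle+\langle S_j\pi_jMx,\pi_jMx\rangle\ge\mu/2.\tag{4.1}$$

Choose $\epsilon>0$ with $\epsilon(1+\|M\|^2)<\mu/2$, and suppose that the inequality in (C4) fails at such a $j$. A dimension count gives a unit $x\in X_j$ such that $x$ and $\pi_jMx$ lie in the spectral subspaces of $C_j$ and $S_j$, respectively, for $[0,\epsilon)$. This contradicts (4.1).

*Sufficiency.* For $j\ge j_0$, let $\mathscr U_j$ be the spectral subspace of $C_j$ for $[0,\epsilon)$. By (C4), the spectral subspace of $S_j$ for $[\epsilon,\infty)$ contains a subspace $\mathscr R_j$ of the same dimension.

There is a self-adjoint unitary $M_j$ on $X_j$ that exchanges $\mathscr U_j$ and $\mathscr R_j$ (cf. [4]). To construct it, use a singular value decomposition to choose orthonormal bases $a_k$ and $b_k$ of the two subspaces such that $\langle a_k,b_l\rangle$ is zero for $k\ne l$ and real for $k=l$. Let $M_j$ be $-I$ on the span of the vectors $a_k-b_k$, and $I$ on its orthogonal complement. Then $M_ja_k=b_k$.

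Now $C_j$ dominates $\epsilon$ times the projection onto $X_j\ominus\mathscr U_j$, and $M_jS_jM_j$ dominates $\epsilon$ times the projection onto $\mathscr U_j$. Thus

$$C_j+M_jS_jM_j\ge\epsilon I.\tag{4.2}$$

Let $M_*\in\Sigma(X)$ act as $M_j$ on $X_j$, and as its conjugate on $\overline{X_j}$, for $j\ge j_0$. Let it vanish on the finite dimensional sum $X_{\rm f}$ of the remaining eigenspaces. For $\alpha\in(0,1]$, define

$$\widehat A\doteq A+\alpha SM_*,\qquad\widehat C\doteq C+\alpha^2M_*SM_*,\qquad\widehat E\doteq\widehat C^{1/2}.$$

As $M_*$ commutes with $A$, one has $\Gamma_{\alpha M_*}(x)=\|\widehat Ex\|^2$. By (2.2), a strict subsolution $Y$ for $(\widehat A,\sigma,\widehat C)$ gives the strict subsolution $\alpha M_*+Y$ for $(A,\sigma,C)$. By Theorem 3.8, it remains to verify (C2) and (C3) for the new triple when $\alpha$ is small.

For (C2), let $F$ be the projection onto $X_{\rm f}$, and let $\gamma>0$ be the least distance between distinct eigenvalues of $A$. Given $\omega$ and $x$, let $x_0$ be the projection of $x$ onto the eigenspace of an eigenvalue nearest to $i\omega$. By the spectral theorem and (4.2),

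$$\|x-x_0\|\le\tfrac2\gamma\|A_\omega x\|,\qquad\|\widehat Ex_0\|^2+\|Fx_0\|^2\ge\min(1,\alpha^2\epsilon)\,\|x_0\|^2.$$

Since $\|(\widehat A-A)x\|\le\|\sigma\|\,\|\widehat Ex\|$, condition (C2) follows.

For (C3), suppose that $\widehat A_\omega x=0$ and $\widehat Ex=0$. Then $x\in\ker T_\omega$, and $x\in X_{\rm f}$ by (4.2). So only the finitely many eigenfrequencies $\omega$ of $A|_{X_{\rm f}}$ matter, and at each of them the new triple has at most $d(\omega)$ unobservable modes.

Fix such an $\omega$, and a $d(\omega)$-dimensional subspace of $\ker T_\omega'$ on which $g$ is positive definite. Let $R$ be the bounded inverse of $A_\omega'$ on $X_{\rm f}^\perp$. Since $C\le\widehat C$, Douglas' lemma [6] gives $E=\widehat E\,\Xi$ with $\|\Xi\|\le1$. For $(p,v)$ in the chosen subspace and small $\alpha$, put

$$\hat p\doteq(I+\alpha RM_*S)^{-1}p,\qquad\hat v\doteq\Xi v.$$

Then $\hat p\in\operatorname{dom}(A')$ and $\widehat A_\omega'\hat p+\widehat E\hat v=A_\omega'p+Ev=0$. Moreover, $g(\hat p,\hat v)\ge g(\hat p,v)$, and $\hat p\to p$ uniformly on the unit sphere of the subspace as $\alpha\to0$. Hence (C3) holds for the new triple when $\alpha$ is small. ∎

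## 5. Illustrative examples

Throughout this section, $\mathsf J\doteq\begin{pmatrix}0&1\\-1&0\end{pmatrix}$, and $\partial$ denotes differentiation.

### 5.1. Diffusion with hidden oscillators

Let $X=(\mathbb R^2)^m\times L_2(0,\pi)$ and $W=L_2(0,\pi)$, with $m\ge1$. With Dirichlet boundary conditions and $\beta\in\mathbb R$, set

$$A=\mathsf J\oplus\dots\oplus\mathsf J\oplus\partial^2,\qquad\sigma w=(0,\beta w),\qquad C=0\oplus I.$$

The oscillators are uncontrolled, unobserved, and decoupled from the diffusion. The semigroup is compact and contractive, so (C1) and (C2) hold. Here $\Omega=\{\pm1\}$ and $d(\pm1)=m$. Expansion in the functions $\sin k\zeta$ gives

$$\nu(\pm1)=\#\{k\ge1\mid\beta^2>k^4+1\}.$$

By Theorem 3.1, a basis operator exists if and only if

$$\beta^2>m^4+1.$$

Any basis operator must couple the oscillators to the diffusion. For a block diagonal $M$, the oscillator block of $P(t)-M$ has trace zero.

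### 5.2. The Schrödinger equation on the sphere

Let $X=W=L_2(\mathbb S^2;\mathbb R^2)$ and $A=(I-\Delta_{\mathbb S^2})\mathsf J$. Let $a_1,a_2\ge0$ be smooth functions that are positive precisely on open caps of angular radii $r_1,r_2\in(0,\pi/2)$. Let $\sigma$ and $C$ be multiplication by $\sqrt{a_1}$ and $a_2$.

**Corollary 5.1.** *For this system, a basis operator exists if and only if $\sin r_1+\sin r_2>1$, regardless of the positions of the caps.*

*Proof.* Here $\omega_j=1+j(j+1)$ for $j\ge0$, and $X_j$ is a copy of the $(2j+1)$-dimensional space of spherical harmonics of degree $j$. These are analytic, so $d\equiv0$ and (C3) holds.

For a smooth real function $a$, let $\bar a$ denote its mean over a great circle, and let $\mathbb P$ be the invariant probability measure on great circles. The theorem of Weinstein and Widom [15, 16] states that the normalized eigenvalue counting measure of the compression of $a$ to the harmonics of degree $j$ converges weakly to the law of $\bar a$ under $\mathbb P$. Therefore

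$$\mathbb P(\bar a_1>\epsilon)\le\liminf_j\frac{\operatorname{rk}_\epsilon S_j}{2j+1}\le\limsup_j\frac{\operatorname{rk}_\epsilon S_j}{2j+1}\le\mathbb P(\bar a_1\ge\epsilon),$$

and likewise for $C_j$ and $a_2$.

A great circle with unit normal $n$ meets the open cap of centre $e$ and radius $r$ precisely when $|n\cdot e|<\sin r$. Hence $\mathbb P(\bar a_k>0)=\sin r_k$. If $\sin r_1+\sin r_2>1$, the lower bounds give (C4) for small $\epsilon$.

Conversely, each $\bar a_k$ is continuous on a connected space and takes both zero and positive values. So $\{0<\bar a_k<\epsilon\}$ is open and nonempty, and $\mathbb P(\bar a_k\ge\epsilon)<\sin r_k$ for every $\epsilon>0$. If $\sin r_1+\sin r_2\le1$, the upper bounds exclude (C4). Theorem 4.1 completes the proof. ∎

Condition (C2) fails in this example, because spherical harmonics can concentrate on a great circle that avoids the observed cap. Thus (C2) is not necessary for general Gramians.

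### 5.3. Transport equations

The example in [5, Section 4.5] has $A=-(2+\partial)$ on $L_2(0,2)$ with $x(0)=0$, $\sigma=I/\sqrt2$, and $C$ of rank one. Taking $w=0$ in (2.1) shows that $M=-I$ is a basis operator, with $P(t)-M\ge(1-e^{-4t})I$. The Hilbert–Schmidt initializations used there are not basis operators: if $M$ and $C$ are compact, then so is $G(t)$, and Lemma 2.2 applies.

The same transport operator on a half line shows that (C3) is not necessary for general Gramians either. Let $X=\mathbb R^2\times L_2(0,\infty)$ and $W=L_2(0,\infty)$, and set

$$A=\mathsf J\oplus(-(2+\partial)),\qquad\sigma w=(0,w/\sqrt2),\qquad C=0,$$

again with zero boundary value at the origin. Then $d(1)=1$ and $\nu(1)=0$, so (C3) fails.

However, $M_*\doteq0\oplus8I$ satisfies $\Gamma_{M_*}=0$, and $\widehat A\doteq A+SM_*=\mathsf J\oplus(2-\partial)$. The triple $(\widehat A,\sigma,0)$ satisfies (C2), since $\|(2-\partial-i\omega)x\|\ge2\|x\|$. It also satisfies (C3). Indeed, it has at most one unobservable mode at each frequency, while $p=(0,e^{-(2+i\omega)\zeta})$ obeys $\widehat A_\omega'p=0$ and $\sigma'p\ne0$.

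Theorem 3.8 and (2.2) give a strict subsolution for the original triple. As $A$ is dissipative, Theorem 2.3 shows that a basis operator exists.

## 6. Conclusion

The coercivity assumption underlying the max-plus dual space fundamental solution has been reduced, for arbitrary triples, to quasi-contractivity in an equivalent inner product and a nonconvex Riccati inequality. Necessary and sufficient conditions in terms of $(A,\sigma,C)$ have been obtained for stabilizable systems, for systems with compact controllability Gramian, and for skew-adjoint generators with compact resolvent and growing spectral gaps. Outside these classes, (C1)–(C3) remain sufficient. The examples show that neither (C2) nor (C3) is then necessary, and an explicit criterion for all triples is not obtained here.

## Appendix A. A linear frequency theorem

The following is a special case of the classical frequency theorem [11, 12]. Its short proof is included for convenience.

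**Lemma A.1.** *Let $A$ generate a $C_0$-semigroup on a real Hilbert space $X$, and let $Q\in\Sigma(X)$. Suppose that there exist $\rho,\epsilon>0$ such that*

$$\rho\|A_\omega x\|^2+\langle Qx,x\rangle\ge2\epsilon\|x\|^2$$

*for all $\omega\in\mathbb R$ and all $x$ in the complexified domain of $A$. Then there exists $Y\in\Sigma(X)$ such that $2\langle Yx,Ax\rangle+\langle Qx,x\rangle\ge\epsilon\|x\|^2$ on $\operatorname{dom}(A)$.*

*Proof.* Let $\mathscr P$ be the closed subspace of $X\times L_2(\mathbb R_{\ge0};X)^2$ consisting of the triples $(x,\xi,u)$ for which $\xi$ is the mild solution of $\dot\xi=A\xi+u$, $\xi(0)=x$. On $\mathscr P$, define the bounded quadratic form

$$\mathcal J\doteq\int_0^\infty\rho\|u\|^2+\langle(Q-\epsilon I)\xi,\xi\rangle\,dt.$$

Fix $\lambda$ such that $e^{(A-\lambda I)t}$ is exponentially stable.

If $x=0$, then $\xi$ is the convolution of this semigroup with $u+\lambda\xi$. The Fourier transforms therefore satisfy $\hat\xi(\omega)\in\operatorname{dom}(A)$ and $\hat u(\omega)=-A_\omega\hat\xi(\omega)$ almost everywhere. By Plancherel's theorem, $\mathcal J\ge\epsilon\|\xi\|_{L_2}^2$. Also $\rho\|u\|_{L_2}^2\le\mathcal J+\|Q-\epsilon I\|\,\|\xi\|_{L_2}^2$. Hence $\mathcal J$ is coercive on the subspace $x=0$.

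The map $x\mapsto(x,e^{(A-\lambda I)\cdot}x,-\lambda e^{(A-\lambda I)\cdot}x)$ is bounded from $X$ into $\mathscr P$. Consequently, for each $x$, the form $\mathcal J$ has a unique minimizer among the triples with first component $x$, and the minimizer is a bounded linear function of $x$. The minimum thus equals $\langle Yx,x\rangle$ for some $Y\in\Sigma(X)$.

Using $u=0$ on $[0,t]$, followed by the optimal input from $e^{At}x$, gives

$$\langle Yx,x\rangle\le\int_0^t\langle(Q-\epsilon I)e^{As}x,e^{As}x\rangle\,ds+\langle Ye^{At}x,e^{At}x\rangle.$$

For $x\in\operatorname{dom}(A)$, differentiation at $t=0$ proves the assertion. ∎
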